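# Online Multi-Step Interval Forecasting with Optimal Regret for Every Loss-Set Size

Claude

*Autonomous unpublished manuscript*

***Abstract*—An ensemble that calibrates its prediction intervals on its own last $L_c$ residuals is stateful, because a change of base model leaves stale residuals in its loss set. For $N$ base models and $T$ rounds, the IPOC framework of Chen et al. has chasing regret $O(L_c)$ and overall regret $O(\sqrt{L_cT\log N})$. We remove the dependence on $L_c$ from the overall regret without editing the loss set. Our framework, Interval Prediction with Rounded Chasing (IPRC), has two parts. Its chasing oracle loses only $O(\log L_c)$ over $L_c$ rounds, however often the target changes. Its model selector solves the resulting problem, in which a block of rounds is charged once for all of its switches. The regret of IPRC is $O(\sqrt{T\log N})$ for every $L_c$ and every forecasting horizon, and it is at most $(1+o(1))\sqrt{T\ln N/2}$ as $L_c$ and $T$ grow. We prove a lower bound of the same order, extend the guarantee to a drifting best model, and establish long-run coverage of the ensemble's intervals.**

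***Index Terms*—Online learning, chasing regret, switching cost, interval forecasting, ensemble learning, conformal inference.**

## I. Introduction

Predictive auto-scaling needs interval forecasts of a workload several steps ahead. Since no single forecaster suits all workloads, Chen et al. [1], [2] select online from a pool of $N$ base models. Their ensemble, IPOC, takes the center of its interval from the selected model. The radius is a quantile of the ensemble's own last $L_c$ residuals, called its *loss set*.

After a switch, the loss set needs $L_c$ rounds to match that of the new model. Their analysis charges $O(L_c)$ for each switch and applies an algorithm for experts with switching costs. This gives regret $O(\sqrt{L_cT\log N})$ [1, Theorem 3], a bound that worsens with more calibration data and is vacuous when $L_c$ is comparable to $T$. We ask for the following properties.

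**R1. No penalty for a long loss set.** The regret should be of the same order as in stateless model selection.

**R2. The same stateful ensemble.** Radii should be quantiles of the ensemble's own residuals. An ensemble allowed to overwrite its loss set with a base model's would face the ordinary experts problem. As in [1], we do not allow this.

**R3. Valid intervals under drift.** The published intervals should have the nominal long-run coverage on every stream.

A better chasing oracle alone does not give R1. A charge of $c$ per switch forces regret of order $\sqrt{cT\log N}$ [6], and chasing can cost $\Omega(\log L_c)$. We therefore replace both the oracle and the reduction. The contributions are as follows.

1) We design an oracle with chasing regret $O(\log L_c)$, in place of $O(L_c)$. The same bound covers any number of switches within $L_c$ rounds (Theorem 2).

2) We study experts with a fee $c$ for each block of $B$ rounds that contains a switch. We obtain regret $(1+26c/\sqrt B)\sqrt{T\ln N/2}$ (Theorem 3). Thus any fee up to $\sqrt B$ changes only the constant.

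3) We combine the two to obtain regret $O(\sqrt{T\log N})$, which improves [1, Theorem 3] by a factor of order $\sqrt{L_c}$ (Theorem 4). This order is optimal for every $L_c$ (Theorem 5).

4) We prove that the ensemble's miscoverage frequency converges almost surely to the nominal rate (Theorem 1).

## II. Related Works

*Stateful Online Learning:* The closest results are [1], [2] and the reduction of Emek et al. [3] on which they rest. That reduction turns chasing regret $\sigma$ in a dynamic deterministic Markov decision process (Dd-MDP) into regret $O(\sqrt{\sigma T\log N})$. The underlying switching-cost rate is attained in [4], [5], and is minimax optimal [6]. Later work gives guarantees on every time interval [7], treats time-varying movement costs and memory [8], and applies the reduction to switching control [9]. These bounds charge for every movement, so they grow with the charge or the memory length. We use an additional property of quantile calibration: nearby switches share their cost.

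*Conformal Inference:* Adaptive conformal inference (ACI) [10] controls long-run miscoverage on arbitrary streams. The ACCI method of [1] combines it with the copula construction of [11]. Conformal predictors are selected or aggregated online in [12], [13], [14]. Those methods combine separately calibrated experts, so the shared loss set of R2 does not arise.

*Techniques:* Our selector perturbs Hedge [15] and Fixed Share [16]. Its sampling rule is an online maximal coupling [17], related to the shrinking dartboard [5]. Its potential is modeled on the pathwise Doob inequalities of Acciaio et al. [18]. The idea of turning martingale inequalities into online algorithms is developed in [19]. Lemma 3 is a one-dimensional form of the logarithmic bound for greedy online Steiner trees [20].

## III. Preliminary

### A. Online Time Series Forecasting

We follow the protocol of [1], with data scaled to $[0,1]$. In round $t$, each base model $i\in[N]$, where $N\ge2$, issues a point forecast $\hat y_t^i\in[0,1]^H$. The ensemble publishes $H$ intervals, and the target vector $y_t\in[0,1]^H$ is then revealed. The residuals are
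$$r^i_{t,h}=|y_{t,h}-\hat y^i_{t,h}|.$$
Targets and point forecasts are arbitrary but *oblivious*: they do not depend on the random choices described below.

### B. Online Time Series Interval Prediction

A center $\hat y$ and a radius $q\in[0,1]$ give the interval $C=[\hat y-q,\hat y+q]\cap[0,1]$. Using the centers of model $i$ with radii $q_1,\dots,q_H$ costs $H^{-1}\sum_h\phi^i_{t,h}(q_h)$.

**Definition 1 (Admissible Loss):** Obliviously chosen functions $\phi^i_{t,h}:[0,1]\to[0,1]$ are *admissible* if each map $q\mapsto\phi^i_{t,h}(q)-(q-r^i_{t,h})_+$ is concave.

Fix a miscoverage rate $\alpha\in(0,1)$. The loss used in [1] is the quantile loss of the upper endpoint $u=\min\{1,\hat y+q\}$:
$$\phi(q)=\alpha(u-y)+(y-u)_+. \tag{1}$$
It is admissible. The first term is concave in $q$. The second is zero if $y\le\hat y$, and otherwise equals $(r-q)_+=(q-r)_+-(q-r)$, where $r=|y-\hat y|$. The normalized interval score $\frac\alpha2|C|+(r-q)_+$ is admissible for the same reason.

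## IV. Formulation and Modeling

### A. From Points to Intervals

A loss set holds the residual vectors of rounds $t-L_c,\dots,t-1$. Initial loss sets are arbitrary. In each round a calibration set $J_t$ is drawn, independently of the past, as a uniform $m$-subset of these indices. All models and the ensemble share $J_t$. Put
$$\kappa=L_c/m.$$
ACI has $\kappa=1$, and ACCI with an even split has $\kappa=2$. Our $O(\cdot)$ statements treat $\kappa$ as a constant.

A *level* for step $h$ selects an empirical quantile of the calibration residuals for that step. Level $1-j/m$ selects the $j$th smallest, for $1\le j\le m$. As in [10], a negative level gives the full range, that is, radius $1$. A level of at least $1$ gives the empty interval, which we score as radius $0$.

Each base model uses its own loss set. Its levels may be any function of past data, the forecasts issued so far, and $J_1,\dots,J_t$. This includes ACI and ACCI. We write $q^i_{t,h}$ for its radii and $\ell_t(i)\in[0,1]$ for its loss.

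Let $\mathrm{err}^i_t$ indicate that at least one of its $H$ intervals misses. ACI and ACCI start at $\alpha_1=\alpha$ and update $\alpha_{t+1}=\alpha_t+\gamma(\alpha-\mathrm{err}^i_t)$ with $\gamma>0$. This quantity rises when negative and falls when at least $1$, so it stays in $[-\gamma,1+\gamma]$ [10]. Telescoping gives, for every set $W$ of consecutive rounds,
$$\Big|\sum_{t\in W}(\mathrm{err}^i_t-\alpha)\Big|\le\Gamma:=2+1/\gamma. \tag{2}$$
Our upper bounds on regret do not need (2).

### B. From Single to Ensemble

*State and transition:* The state is the ensemble's loss set. If the ensemble selects $I_t$, then $r_t:=r_t^{I_t}$ enters the set and the oldest vector leaves.

*Action and loss:* The ensemble uses the centers of $I_t$, and its oracle sets the levels. The available radii for step $h$ are therefore
$$G_{t,h}=\{0,1\}\cup\{r_{u,h}:u\in J_t\}.$$
We write $\hat\ell_t$ for the ensemble's loss. For $H=1$, setting the level is exactly the control used by the oracle of [1, Algorithm 2]. For $H>1$, ACCI derives $H$ marginal levels from one scalar, whereas our oracle sets those marginal levels directly.

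**Definition 2 (Regret):** For an integer $k\ge0$,
$$\mathrm{Reg}_k=\mathbb E\Big[\sum_{t=1}^T\hat\ell_t-\min_{i_1,\dots,i_T}\sum_{t=1}^T\ell_t(i_t)\Big],$$
where the minimum is over sequences with at most $k$ changes.

The regret in [1] is the case $k=0$. For $k>0$, the comparator changes models without paying for stale residuals.

**Definition 3 (Settled Rounds and Active Blocks):** Round $t$ is *settled* if $t>L_c$ and $I_{t-L_c}=\dots=I_t$. Divide $[T]$ into consecutive blocks of length $B$, the last possibly shorter. A block is *active* if it contains some $t<T$ with $I_{t+1}\ne I_t$. Let $K$ be the number of active blocks.

**Lemma 1:** If $B=\min\{L_c,T\}$, at most $1+2K$ blocks contain an unsettled round, and the first block is one of them.

*Proof:* Round $1$ is unsettled. If an unsettled round $t$ lies in a later block, then $B=L_c$ and $I_u\ne I_{u+1}$ for some $t-L_c\le u<t$. So the block of $t$ or its predecessor is active. □

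## V. Framework Design

### A. Conception of the Chasing Oracle

The oracle of [1] copies the target's *level*. On a stale loss set, this can give a wrong radius for order $L_c$ rounds. Our oracle matches the target's *radius* in expectation. It loses only when the new residual falls inside the gap across which it randomizes. That residual then enters the loss set and splits the gap.

**Algorithm 1: Rounded Chasing Oracle.**

1. If round $t$ is settled, copy the levels of $I_t$ and stop. The two loss sets agree, so the intervals agree.
2. Otherwise, for each $h$, put $q=q^{I_t}_{t,h}$. Let $q^-\le q\le q^+$ be the nearest elements of $G_{t,h}$ on either side.
3. Using a fresh coin, choose $Q\in\{q^-,q^+\}$ with mean $q$. Set the level for step $h$ so that the radius is $Q$.

### B. Design of the Model Selector

The selector has parameters $B$, $\eta\in(0,1]$, $\beta\in[0,\frac12]$ and $\varepsilon\in(0,\frac12]$. Starting from uniform $p_1$, it maintains the Fixed Share weights
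$$v_t(i)=\frac{p_t(i)e^{-\eta\ell_t(i)}}{\sum_jp_t(j)e^{-\eta\ell_t(j)}},\qquad p_{t+1}(i)=(1-\beta)v_t(i)+\frac\beta N. \tag{3}$$
In a block that starts at round $s$, define
$$z_t(i)=\frac{p_t(i)}{p_s(i)},\qquad a_t(i)=\min_{s\le u\le t}z_u(i),\qquad g_t(i)=\big(2z_t(i)-a_t(i)-1\big)\mathbf 1\{z_t(i)<1\}.$$
The selection probabilities are
$$\pi_t(i)=p_t(i)\big(1+\varepsilon g_t(i)-\varepsilon\langle p_t,g_t\rangle\big). \tag{4}$$
Since $|g_t(i)|\le1-a_t(i)\le1$, this is a probability vector. At the start of each block, $\pi_s=p_s$.

The term $g_t$ is a small bet on the movement of the weights. If they fall by an average fraction $d$ within a block, the block is active with probability $O(d)$. Meanwhile the bet earns order $\varepsilon d^2/\eta$, less a small running cost. These earnings pay for switching when it is likely.

**Algorithm 2: Selector.** Draw $I_1\sim p_1$. For each block $\{s,\dots,s'-1\}$:

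1. Draw a fresh $V$ uniformly from $(0,1)$.
2. For $t=s+1,\dots,s'$, after observing $\ell_{t-1}$, compute $\pi_t$, where $\pi_{s'}=p_{s'}$. Put $\mu_t(i)=\min_{s\le u\le t}\pi_u(i)$.
3. For each such $t$, set $I_t=I_s$ if $V\le\mu_t(I_s)/p_s(I_s)$. Otherwise draw $I_t$ afresh with probabilities proportional to $\pi_t-\mu_t$.

Given a fee $c>0$ and an integer $0\le k\le T$, put
$$A_0=\ln N,\qquad A_k=(k+1)\ln N+k\ln(T/k)+3k\quad(k\ge1).$$
For $T\ge8A_k$, we use the parameters
$$\nu=\frac c{\sqrt B},\qquad\varepsilon=\min\{\tfrac12,2\nu\},\qquad\eta=\frac{\sqrt{8A_k/T}}{1+26\nu},\qquad\beta=\frac kT. \tag{5}$$
They lie in the permitted ranges. If $T<8A_k$, every ensemble already has $\mathrm{Reg}_k\le T\le\sqrt{8TA_k}$.

### C. Design of the IPRC Algorithm

**Algorithm 3: IPRC.** Set $B=\min\{L_c,T\}$ and $c=\kappa\log_2(B+1)$, and use (5). In each round:

1. Obtain $I_t$ from Algorithm 2.
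2. Draw $J_t$ and compute the intervals of all base models.
3. Publish the intervals given by Algorithm 1.
4. Observe $y_t$, compute $\ell_t$, and update all states.

Beyond running the base models, a round takes $O(N+HL_c)$ operations.

When $T$ is unknown, the *anytime version* takes $k=0$ and runs Algorithm 3 on phases of length $2^j$. It starts from the least $j$ with $2^j\ge8\ln N$. Loss sets and base models carry over between phases.

## VI. Theoretical Analysis

### A. The Validity of the Intervals

**Theorem 1:** If the base models satisfy (2), the miscoverage indicators of the anytime version of IPRC satisfy
$$\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{err}_t=\alpha\quad\text{almost surely.}$$

We first bound the probability that a block is active. The base losses do not depend on the selector, so we may condition on all the $J_t$ and treat those losses as fixed. For a block $\{s,\dots,s'-1\}$, extend the definitions of $z_t$ and $a_t$ to $t=s'$, and set
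$$d(i)=1-a_{s'}(i),\qquad\bar d=\langle p_s,d\rangle.$$

**Lemma 2:** For fixed losses, $I_t\sim\pi_t$ for every $t$. A block is active with probability at most $2\bar d$, and $\mathbb EK\le2(\eta+\beta)T$.

*Proof:* Assume inductively that $I_s\sim p_s$. In round $t$, the test on $V$ succeeds with $I_s=i$ with probability $\mu_t(i)$. It fails with probability $1-\|\mu_t\|_1=\|\pi_t-\mu_t\|_1$. Hence $I_t\sim\pi_t$. In particular $I_{s'}\sim p_{s'}$, which continues the induction.

As $\mu_t$ is nonincreasing, all tests of the block succeed with probability $\|\mu_{s'}\|_1$. We have $|g_t(i)|\le d(i)$, and $g_t(i)=0$ unless $p_t(i)<p_s(i)$. Thus $|\langle p_t,g_t\rangle|\le\bar d$. For $s\le t\le s'$, it follows that
$$\pi_t(i)\ge p_s(i)(1-d(i))(1-\varepsilon d(i)-\varepsilon\bar d)\ge p_s(i)\big(1-(1+\varepsilon)d(i)-\varepsilon\bar d\big).$$
Taking the minimum over $t$ and summing over $i$ gives $\|\mu_{s'}\|_1\ge1-(1+2\varepsilon)\bar d\ge1-2\bar d$.

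Finally, $p_{t+1}(i)\ge(1-\beta)e^{-\eta}p_t(i)$ gives $d(i)\le(\eta+\beta)(s'-s)$. Sum over blocks. □

*Proof of Theorem 1:* Let $K_j$ count the active blocks in the phase of length $2^j$. Remove the blocks that contain an unsettled round. By Lemma 1, this removes at most $(1+2K_j)L_c$ rounds and leaves at most $1+2K_j$ runs of consecutive rounds. On each run the ensemble publishes the intervals of a single base model. By (2), every prefix of the phase therefore has
$$\Big|\sum_t(\mathrm{err}_t-\alpha)\Big|\le(1+2K_j)(L_c+\Gamma).$$
Lemma 2 gives $\mathbb EK_j\le2\sqrt{8\cdot2^j\ln N}$. Hence $\sum_j\mathbb EK_j/2^j<\infty$, and $K_j/2^j\to0$ almost surely. Adding the bounds over the phases that begin by time $T$ gives $o(T)$. □

### B. The Effectiveness of the Chasing Oracle

**Theorem 2:** Let the losses be admissible, $B=\min\{L_c,T\}$ and $\sigma=\frac\kappa2\log_2(B+1)$. Suppose that the selector does not use the oracle's coins, and that $(I_1,\dots,I_t)$ is independent of $J_t$ for each $t$. Then Algorithm 1 satisfies
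$$\mathbb E\sum_{t=1}^T\big(\hat\ell_t-\ell_t(I_t)\big)\le\sigma(1+2\,\mathbb EK).$$
In particular, chasing a fixed target from any state, for any length of time, costs at most $\frac\kappa2\log_2(L_c+1)$.

**Lemma 3:** For any $x_1,\dots,x_n\in[0,1]$,
$$\sum_{j=1}^n\mathrm{dist}\big(x_j,\{0,1,x_1,\dots,x_{j-1}\}\big)\le\tfrac12\log_2(n+1).$$

*Proof:* The points inserted so far divide $[0,1]$ into gaps. The entropy $-\sum w\log_2w$ of the gap lengths starts at zero and ends at no more than $\log_2(n+1)$. Splitting a gap of length $w$ in proportions $\theta$ and $1-\theta$ raises it by $w\,h_2(\theta)$, where $h_2$ is the binary entropy. By concavity, $h_2(\theta)\ge2\min\{\theta,1-\theta\}$. So each insertion raises the entropy by at least twice the corresponding distance. □

*Proof of Theorem 2:*

*Step 1: One round.* Fix an unsettled round and a step $h$. Condition on all selections and calibration sets, and omit the indices. Since $\mathbb EQ=q$, admissibility and Jensen's inequality give
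$$\mathbb E\phi(Q)-\phi(q)\le\mathbb E(Q-r)_+-(q-r)_+=\mathbb E(r-Q)_+-(r-q)_+.$$
If $r\notin(q^-,q^+)$, the right side is zero. Otherwise its two forms bound it by $q^+-r$ and by $r-q^-$. In both cases,
$$\mathbb E\phi(Q)-\phi(q)\le\mathrm{dist}(r,G). \tag{6}$$

*Step 2: One block.* Fix a sequence of selections, a step $h$ and a block $W$. Put
$$D_t(J)=\mathrm{dist}\big(r_{t,h},\{0,1\}\cup\{r_{u,h}:u\in J\}\big).$$
Let $\delta_{t,h}$ be its average over the $m$-subsets $J$ of $\{t-L_c,\dots,t-1\}$. We claim that
$$\sum_{t\in W}\delta_{t,h}\le\sigma. \tag{7}$$

Extend $W$ to a set of $L_c$ indices, and let $S$ be a uniform $m$-subset of that set. Write $W_t=\{u\in W:u<t\}$. The sets $J\cap W_t$ and $S\cap W_t$ have the same law. Since $D_t$ does not increase when its argument grows,
$$\delta_{t,h}\le\mathbb E D_t(S\cap W_t)\le\mathbb E[D_t(S\cap W_t)\mid t\in S]=\kappa\,\mathbb E[\mathbf 1\{t\in S\}D_t(S\cap W_t)].$$
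For the middle inequality, whenever $t\notin S$, replace a uniformly chosen element of $S$ by $t$. The result has the law of $S$ given $t\in S$, and its intersection with $W_t$ can only shrink. Now sum over $t\in W$ and apply Lemma 3 to the subsequence indexed by $S\cap W$. This proves (7).

*Step 3: All blocks.* Let $U_t$ indicate that round $t$ is unsettled. Settled rounds have no excess loss. Both $U_t$ and the function $D_t$ are determined by $I_1,\dots,I_t$, which are independent of $J_t$. So (6) gives
$$\mathbb E\sum_t\big(\hat\ell_t-\ell_t(I_t)\big)\le\frac1H\sum_h\mathbb E\sum_tU_t\delta_{t,h}.$$
By (7) and Lemma 1, each sum over $t$ on the right is at most $\sigma(1+2K)$. A fixed target has $K=0$. □

### C. The Effectiveness of the Selector

**Theorem 3:** Let $1\le B\le T$, $c>0$, $0\le k\le T$ and $T\ge8A_k$. Fix any losses $\ell_t\in[0,1]^N$ and any sequence $(i_t)$ with at most $k$ changes. Algorithm 2 with parameters (5) satisfies
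$$\mathbb E\Big[\sum_{t=1}^T\ell_t(I_t)+cK\Big]-\sum_{t=1}^T\ell_t(i_t)\le\Big(1+\frac{26c}{\sqrt B}\Big)\sqrt{\frac{TA_k}2}.$$

The main step bounds the earnings of the bet in (4).

**Lemma 4:** In every block $\{s,\dots,s'-1\}$,
$$\sum_{t=s}^{s'-1}\langle p_t-\pi_t,\ell_t\rangle\ge\frac{\varepsilon\bar d^{\,2}}{4\eta}-(s'-s)\Big(\frac54\varepsilon\eta+\frac\beta\eta\Big).$$

*Proof:* Put $\rho_t(i)=\langle p_t,\ell_t\rangle-\ell_t(i)\in[-1,1]$. By (4),
$$\langle p_t-\pi_t,\ell_t\rangle=\varepsilon\sum_ip_t(i)g_t(i)\rho_t(i). \tag{8}$$

*Step 1: Linearizing the weights.* Let $p^\theta(i)\propto p_t(i)e^{-\theta\ell_t(i)}$. Let $M_\theta$ and $\Sigma_\theta\le\frac14$ be the mean and variance of $\ell_t$ under $p^\theta$. Then
$$\partial_\theta p^\theta(i)=p^\theta(i)(M_\theta-\ell_t(i)),\qquad\partial^2_\theta p^\theta(i)=p^\theta(i)\big((M_\theta-\ell_t(i))^2-\Sigma_\theta\big).$$
The second derivative has $1$-norm at most $2\Sigma_\theta\le\frac12$. Also $\|p_{t+1}-v_t\|_1\le2\beta$. Taylor's formula therefore gives
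$$p_{t+1}(i)=p_t(i)(1+\eta\rho_t(i))+\xi_t(i),\qquad\|\xi_t\|_1\le\eta^2/4+2\beta. \tag{9}$$

*Step 2: A scalar potential.* For $a\in[0,1]$ and $z\ge0$, let
$$\Phi(a,z)=(x-a)_+^2+(1-x)^2,\qquad x=\min\{z,1\}.$$
This function is $2$-Lipschitz in $z$ and satisfies $\Phi(\min\{a,z\},z)=\Phi(a,z)$. If $a\le z$, then $\Phi(a,z)\ge(1-a)^2/2$.

Suppose $a\le z$ and $|w|\le1$, and put $g=(2z-a-1)\mathbf 1\{z<1\}$. We claim that
$$\Phi(a,z+zw)\le\Phi(a,z)+2gzw+2w^2. \tag{10}$$
If $z<1$, the left side is at most
$$(z+zw-a)^2+(1-z-zw)^2=\Phi(a,z)+2gzw+2z^2w^2.$$
If $z\ge1$, then $g=0$ and $z+zw\ge1-|w|$. The left side is then at most $(1-a)^2+w^2=\Phi(a,z)+w^2$. This proves (10).

*Step 3: Summation.* Let $\Psi_t=\sum_ip_s(i)\Phi(a_t(i),z_t(i))$. Then $\Psi_s=0$, and Jensen's inequality gives $\Psi_{s'}\ge\bar d^{\,2}/2$.

In $\Psi_{t+1}$ we may replace $a_{t+1}$ by $a_t$. Applying (9), the Lipschitz bound, and (10) with $w=\eta\rho_t(i)$ yields
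$$\Psi_{t+1}-\Psi_t\le2\eta\sum_ip_t(i)g_t(i)\rho_t(i)+\frac52\eta^2+4\beta.$$
Sum over the block and multiply by $\varepsilon/(2\eta)$. The lemma follows from (8) and $2\varepsilon\le1$. □

*Proof of Theorem 3:* By Lemma 2, the expected fee of a block is at most $2c\bar d$. For every value of $\bar d$,
$$2c\bar d-\frac{\varepsilon\bar d^{\,2}}{4\eta}\le\frac{4\eta c^2}\varepsilon.$$
There are at most $2T/B$ blocks, so Lemmas 2 and 4 give
$$\mathbb E\Big[\sum_t\ell_t(I_t)+cK\Big]\le\sum_t\langle p_t,\ell_t\rangle+\frac k\eta+\eta T\Big(\frac54\varepsilon+\frac{8\nu^2}\varepsilon\Big). \tag{11}$$
By (5), the last bracket is at most $\frac{13}2\nu+16\nu^2$.

The remaining estimate is the standard analysis of Fixed Share [16], [21]. Hoeffding's lemma gives $\eta\rho_t(i)\le\ln(v_t(i)/p_t(i))+\eta^2/8$. Moreover,
$$\sum_{t=1}^T\ln\frac{v_t(i_t)}{p_t(i_t)}\le\ln N+\sum_{t<T}\ln\frac{v_t(i_t)}{p_{t+1}(i_{t+1})}.$$
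A term of the last sum is at most $\ln(N/\beta)$ at a change of comparator, and at most $-\ln(1-\beta)\le2\beta$ otherwise. Hence
$$\sum_t\rho_t(i_t)\le\frac{A_k-k}\eta+\frac{\eta T}8.$$
Together with (11), this bounds the left side of the theorem by
$$\frac{A_k}\eta+\eta T\Big(\frac18+\frac{13}2\nu+16\nu^2\Big)\le\frac{A_k}\eta+\frac{\eta T}8(1+26\nu)^2=(1+26\nu)\sqrt{\frac{TA_k}2}.\qquad\square$$

### D. The Effectiveness of IPRC

**Theorem 4 (Main Theorem):** For all admissible losses, all $L_c,H\ge1$, all initial loss sets, and $0\le k\le T$ with $T\ge8A_k$, IPRC satisfies
$$\mathrm{Reg}_k\le\Big(1+\frac{26\kappa\log_2(B+1)}{\sqrt B}\Big)\sqrt{\frac{TA_k}2}+\frac\kappa2\log_2(B+1),$$
where $B=\min\{L_c,T\}$. In particular,
$$\mathrm{Reg}_0\le30\kappa\sqrt{T\ln N}.$$
For bounded $\kappa$, we have $\mathrm{Reg}_0\le(1+o(1))\sqrt{T\ln N/2}$ as $B\to\infty$. The anytime version has $\mathrm{Reg}_0=O(\kappa\sqrt{T\ln N})$ for every $T$.

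*Proof:* The selections $I_1,\dots,I_t$ depend only on $\ell_1,\dots,\ell_{t-1}$ and the selector's coins, so Theorem 2 applies. As $c=2\sigma$, it gives
$$\mathbb E\sum_t\hat\ell_t\le\sigma+\mathbb E\Big[\sum_t\ell_t(I_t)+cK\Big].$$
Condition on all calibration sets. This fixes the base losses and the best comparator. Theorem 3 then proves the first bound.

The next two statements follow from $\log_2(B+1)\le\frac32\sqrt B$, from $\log_2(B+1)/\sqrt B\to0$, and from $B\le T$.

For the anytime version, apply the bound to each phase, conditionally on the past. An unfinished phase can be completed with identically zero losses, which are admissible. If $T$ lies beyond the first phase, the phase lengths are at most $2T$ and the bounds form a geometric sum. Within the first phase, the regret is at most $T\le4\sqrt{T\ln N}$. □

### E. The Optimality of the Bounds

The next result uses the quantile loss and ACI base models. It holds even for algorithms that may publish arbitrary intervals in $[0,1]$.

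**Theorem 5:** Let $H=1$, use the loss (1), and let the base models run ACI. Put $\lambda=\lfloor\log_2N\rfloor$ and $\omega=\alpha^2(1-\alpha)/2$. For every $L_c$ and $m$, every $T\ge\lambda\lceil2\Gamma/\alpha\rceil$, and every online algorithm, some instance has
$$\mathrm{Reg}_0\ge\omega^{3/2}\sqrt{\lambda T/24}.$$

*Proof:* Let the $y_t$ be independent Bernoulli$(\alpha)$ variables. An upper endpoint $u\in[0,1]$ has loss $(1-\alpha)y_t-u(y_t-\alpha)$. So every online rule has conditional expected loss $\alpha(1-\alpha)$ in each round.

Form $\lambda$ phases of length $n=\lfloor T/\lambda\rfloor$. Index the models by $b\in\{0,1\}^\lambda$, adding duplicates if needed. Model $b$ forecasts $b_j$ throughout phase $j$, and forecasts $1$ in any leftover rounds. All loss sets start with zeros, so every radius is $0$ or $1$.

Condition on the history before phase $j$, and fix $b_1,\dots,b_{j-1}$. The models with this prefix share one state. Let $X_0$ and $X_1$ be their losses in phase $j$ for $b_j=0$ and $b_j=1$. The first group has upper endpoint equal to its radius $q_t$, and the second has upper endpoint $1$. Thus
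$$Z=X_0-X_1=\sum_t(1-q_t)(y_t-\alpha)$$
is a sum of $n$ martingale differences in $[-1,1]$.

A miss of the first group requires $q_t=0$. By (2), it has at least $\alpha n-\Gamma\ge\alpha n/2$ misses. Hence
$$\mathbb EZ^2=\alpha(1-\alpha)\,\mathbb E\sum_t(1-q_t)\ge\omega n.$$
For a centered $\Delta\in[-1,1]$, convexity gives $\mathbb E(x+\Delta)^4\le x^4+6x^2+1$. Induction then gives $\mathbb EZ^4\le3n^2$. By Hölder's inequality,
$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\omega^{3/2}\sqrt{n/3}.$$

Choose the bits $b_j$ successively in hindsight, taking the better group in each phase. Since $\mathbb E\min\{X_0,X_1\}=\alpha(1-\alpha)n-\frac12\mathbb E|Z|$, the expected regret is at least $\frac\lambda2\omega^{3/2}\sqrt{n/3}$. Use $n\ge T/(2\lambda)$, and fix a stream on which the regret is at least its average. □

*Remark 1 (Leading constant):* Losses that are constant in the radius are admissible, so the experts problem is a special case. Its minimax regret divided by $\sqrt{T\ln N/2}$ tends to $1$ as $T$ and then $N$ tend to infinity [21, Section 3.7]. The leading constant in Theorem 4 is therefore optimal over admissible losses. We do not claim that it is optimal for (1) at a fixed $\alpha$.

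*Remark 2 (Chasing regret):* The logarithm in Theorem 2 is necessary when the target's levels are arbitrary. Take the loss (1), $H=1$ and $m=L_c=2^j-1$. Let all forecasts be zero. Let the outcomes list the dyadic fractions $\frac12,\frac14,\frac34,\frac18,\dots$ with denominator at most $2^j$.

The target starts with this same list as its loss set and always selects the oldest entry, so its loss is zero. An ensemble that starts with zeros has no radius closer than $2^{-l}$ to an outcome with denominator $2^l$. There are $2^{l-1}$ such outcomes. Its total loss is thus at least $\frac12\min\{\alpha,1-\alpha\}\log_2(L_c+1)$.

## VII. Conclusion

Calibrating an ensemble on its own residuals does not increase the order of its regret. IPRC reduces the chasing regret from $O(L_c)$ to $O(\log L_c)$ and the overall regret from $O(\sqrt{L_cT\log N})$ to the optimal $O(\sqrt{T\log N})$, while retaining long-run coverage.

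The results are theoretical, and we report no experiments. They assume bounded oblivious data, admissible losses, the immediate feedback protocol of [1], and control of one level per forecast step. Our finite-time coverage estimate still depends on $L_c$, and its best possible form at optimal regret remains open.
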